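# A Short Analysis of Feasible Arm Identification

Claude

*Autonomous unpublished manuscript*

## Abstract

In feasible arm identification, an agent has $T$ pulls with which to decide which of $K$ vector-valued arms have means in a polyhedron $P\subset\mathbb R^D$. Katz-Samuels and Scott (2018) proved a lower bound for this problem and showed that their algorithm MD-APT matches it up to constants. We give a short, self-contained proof of this result with better constants. The upper bound follows from one deterministic chain of inequalities and one supermartingale, and it holds for every Borel feasible set. The lower bound holds for every closed convex set. A few more lines recover the guarantees for their other two algorithms, MD-UCBE and MD-SAR.

## 1. Introduction

In a pure exploration multi-armed bandit problem, an agent samples adaptively from $K$ unknown distributions, called arms, and is judged only on a final answer about them. When the observations are vectors, a natural question is which arms meet a list of requirements. For instance, a manufacturer with a fixed number of inspections may want to know which suppliers meet several tolerances at once.

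Katz-Samuels and Scott (2018) formalized this question as feasible arm identification. Their main result (their Theorems 1 and 4) is that its difficulty is governed by a quantity $H$ built from the distances of the means to the boundary of the feasible polyhedron. For $R$-sub-Gaussian arms and $T\ge 2K$, MD-APT errs with probability at most

$$2(\log T+1)K5^D\exp\Big(-\frac{T}{1296R^2H}\Big).\tag{1}$$

Conversely, on one of $K+1$ explicit Gaussian instances of complexity $H$, any algorithm errs with probability at least

$$\exp\Big(-13\frac TH-25D\log\big(48(\log T+1)KD\big)\Big).\tag{2}$$

In this paper, we show that most of the machinery behind these bounds can be removed. For the upper bound, we start from a misclassified arm. Its index never exceeds three times the noise level. Since MD-APT pulls the arm of smallest index, this caps the number of pulls of every arm, and summing the caps shows that the noise level must have been large. The argument uses no convex analysis, no covering of the sphere, and no division of time into blocks. Beyond Jensen's inequality and a Gaussian integral, we rely only on Ville's maximal inequality. Complete proofs appear in the supplementary material at the end.

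## 2. Related Work

Katz-Samuels and Scott (2018) derive their upper bounds from three lemmas and a lower bound on the number of pulls of each arm. Our proof differs in three ways. First, they work with a piecewise formula for the empirical margin and need a separate lemma to show that it is stable. That formula is the distance to a fixed set plus a constant, so the triangle inequality suffices. Second, they obtain concentration from a net on the sphere and Hoeffding's maximal inequality, whereas we handle all directions and sample sizes with one supermartingale. Third, we never have to show that any arm is pulled often.

The closest ancestor of both analyses is the scalar work of Locatelli et al. (2016) on APT. They fix a favorable event, find a heavily sampled arm, deduce that all other arms are well sampled, and then verify each classification. We keep their device of comparing two indices at an arm's last pull, but apply it to a misclassified arm, which collapses these steps into one line. The counting for MD-UCBE and MD-SAR likewise descends from Audibert et al. (2010) and Bubeck et al. (2013).

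Tao et al. (2019) and Ouhamma et al. (2021) analyze scalar index policies through tail bounds for sums of hitting times. The latter obtain a better exponent than ours for a variant of APT. However, their result is one-dimensional, changes the output rule, and has a prefactor of order $\sqrt T$, so it does not yield (1).

Our concentration lemma uses the method of mixtures (Robbins, 1970). Gaussian mixtures are standard for vectors (e.g., Abbasi-Yadkori et al., 2011). Scale-invariant mixing weights appear in Koolen and van Erven (2015) and Koolen et al. (2025), and Saux (2024) obtains iterated-logarithm rates by peeling over the mixing parameter. Vector inequalities of this kind are known (Whitehouse et al., 2023; Chugg et al., 2023). We only choose a mixture for which the required bound is immediate.

The instances in our lower bound are those of Katz-Samuels and Scott. The testing argument is the standard one based on the inequality of Bretagnolle and Huber (1979), used for fixed-budget bandits by Kaufmann et al. (2016, Section 5.2). We include its proof.

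## 3. Setup

Write $[K]=\{1,\dots,K\}$, and let $\|\cdot\|$ be the Euclidean norm. Let $P$ be a Borel set with $\emptyset\ne P\ne\mathbb R^D$, and put $d(x)=\operatorname{dist}(x,\partial P)$. We use two facts about $d$:

$$|d(x)-d(y)|\le\|x-y\|\quad\text{for all }x,y,\tag{3}$$

$$d(x)\le\|x-y\|\quad\text{if exactly one of }x,y\text{ lies in }P.\tag{4}$$

The first is the triangle inequality. The second holds because the segment from $x$ to $y$ meets $\partial P$.

Each arm $i\in[K]$ carries an i.i.d. sequence $X_{i,1},X_{i,2},\dots$ in $\mathbb R^D$ with mean $\mu_i$, independent of the other arms. Its $n$th pull reveals $X_{i,n}$. Let $\hat\mu_{i,n}$ be the average of the first $n$ terms. An algorithm makes at most $T$ pulls, $N_i$ of them on arm $i$, and outputs $\hat S\subset[K]$.

Given a tolerance $\epsilon\ge0$, arm $i$ is *misclassified* if either

- $\mu_i\in P$, $d(\mu_i)\ge\epsilon$ and $i\notin\hat S$, or
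- $\operatorname{dist}(\mu_i,P)>\epsilon$ and $i\in\hat S$.

In both cases $d(\mu_i)\ge\epsilon$, since $\partial P\subset\bar P$. The loss $\mathcal L$ is the indicator that some arm is misclassified. The margins, empirical margins and complexity are

$$\Delta_i=d(\mu_i)+\epsilon,\qquad \hat\Delta_{i,n}=d(\hat\mu_{i,n})+\epsilon,\qquad H=\sum_{i=1}^K\Delta_i^{-2}.$$

We assume that every $\Delta_i$ is positive, since otherwise the upper bounds are trivial.

These definitions agree with those of Katz-Samuels and Scott. Indeed, $\partial P$ lies in the closure of both $P$ and its complement, so by (4), $d(x)$ is the distance from $x$ to whichever of the two does not contain it. For a polyhedron $P=\{x:a_j^\top x\le b_j\ \forall j\}$ with unit vectors $a_j$, this gives their formula: $d(x)=\min_j(b_j-a_j^\top x)$ on $P$, and $d(x)=\operatorname{dist}(x,P)$ off $P$.

For the upper bounds we assume, as they do, that the arms are *$R$-sub-Gaussian*: for every $i$ and every unit vector $u$,

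$$\mathbb E\exp\big((u^\top X_{i,1})^2/R^2\big)\le2.$$

## 4. Lower Bound

The hard instances are obtained by reflecting one mean through a nearest boundary point.

**Theorem 1.** *Let $P$ be closed and convex, and let $\mu_1,\dots,\mu_K\in P$ satisfy $d(\mu_i)>\epsilon$. Let $\tau_i$ be a point of $\partial P$ nearest to $\mu_i$, and put $\mu_i'=2\tau_i-\mu_i$. Let $\mathcal B^0$ be the instance with arms $N(\mu_j,I)$, $j\in[K]$, and obtain $\mathcal B^i$ from it by replacing arm $i$ with $N(\mu_i',I)$. Then all these instances have complexity $H=\sum_i(d(\mu_i)+\epsilon)^{-2}$, and every algorithm satisfies*

$$\max_{0\le i\le K}\mathbb E_{\mathcal B^i}[\mathcal L]\ge\frac14\exp\Big(-\frac{2T}H\Big).$$

This implies (2), because $25\log48>\log4$. The terms involving $D$, $K$ and $\log T$ disappear because the proof needs only the mean of a log-likelihood ratio, and no concentration.

## 5. Algorithms

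We now recall the three algorithms of Katz-Samuels and Scott and state our bounds, numbered to match theirs. All three break ties arbitrarily and return $\hat S=\{i:\hat\mu_{i,N_i}\in P\}$. Let $T_i(t)$ be the number of pulls of arm $i$ before round $t$, and set

$$C=(\log T+1)K2^D.$$

This is smaller than the prefactor $2(\log T+1)K5^D$ in the original bounds.

> **Algorithm 1 (MD-UCBE).** Pull every arm once. In rounds $t=K+1,\dots,T$, pull an arm minimizing $\hat\Delta_{i,T_i(t)}-\sqrt{a/T_i(t)}$.

**Theorem 2.** *If $T\ge K$ and $0\le a\le\frac{25}{36}\frac{T-K}H$, then MD-UCBE satisfies*

$$\mathbb E[\mathcal L]\le C\exp\Big(-\frac a{400R^2}\Big).$$

The original bound has $1600$ in place of $400$.

The second algorithm works in $K-1$ phases, so it is defined for $K\ge2$. Put $\overline{\log}K=\frac12+\sum_{j=2}^K\frac1j$, which lies in $[1,\log(2K)]$.

> **Algorithm 2 (MD-SAR).** Start with all arms active. In phase $k=1,\dots,K-1$, sample each active arm until it has $n_k=\big\lceil\frac{T-K}{(K+1-k)\overline{\log}K}\big\rceil$ observations. Then deactivate one active arm maximizing $\hat\Delta_{i,n_k}$.

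Let $\Delta_{(1)}\le\dots\le\Delta_{(K)}$ be the sorted margins, and let $H_2=\max_m m\Delta_{(m)}^{-2}$.

**Theorem 3.** *If $T\ge K$, then MD-SAR satisfies*

$$\mathbb E[\mathcal L]\le C\exp\Big(-\frac{T-K}{256R^2\log(2K)H_2}\Big).$$

The original bound has $1296$ in place of $256$, as well as a second additive term.

> **Algorithm 3 (MD-APT).** Pull every arm once. In rounds $t=K+1,\dots,T$, pull an arm minimizing $\sqrt{T_i(t)}\,\hat\Delta_{i,T_i(t)}$.

**Theorem 4.** *If $T\ge K$, then MD-APT satisfies*

$$\mathbb E[\mathcal L]\le C\exp\Big(-\frac{T-K}{256R^2H}\Big).$$

For $T\ge2K$ we have $T-K\ge T/2$, so this implies (1) with $512$ in place of $1296$. Theorems 2–4 hold for every $P$ allowed in Section 3. In particular, convex sets require no polyhedral approximation, although the cost of evaluating $d$ depends on the set.

## 6. Analysis

All three upper bounds are expressed through one random variable, the noise level

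$$Z=\max_{i\in[K],\,n\in[T]}\sqrt n\,\|\hat\mu_{i,n}-\mu_i\|.$$

It does not depend on the algorithm. Write $B_{i,n}=\sqrt n\,\hat\Delta_{i,n}$ for the index of MD-APT. By (3),

$$|B_{i,n}-\sqrt n\,\Delta_i|\le Z\qquad\text{for all }i\in[K],\ n\in[T].\tag{5}$$

The first idea is that a wrong final answer about an arm bounds its index throughout the run.

**Lemma 1.** *If one of Algorithms 1–3 misclassifies arm $i$, then $\sqrt{N_i}\,\Delta_i\le2Z$, and $B_{i,n}\le3Z$ for all $1\le n\le N_i$.*

The second idea is that Gaussian test vectors of variance about $1/n$ detect a large deviation at sample size $n$, whatever its direction. Mixing over the variance $v$ with weight $dv/v$ covers all $n\le T$ at a total cost of $\log T+1$.

**Lemma 2.** *For every $z\ge0$, $\ \Pr(Z^2\ge z)\le C\exp\big(-z/(16R^2)\big)$.*

For each algorithm, Lemma 1 and the sampling rule show that a mistake forces $Z$ to be large. For MD-APT the conclusion is $T-K\le16Z^2H$. Lemma 2 then bounds the probability of that event.

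## 7. Conclusion

We reproved the lower bound and the three upper bounds for feasible arm identification, with better constants and for more general feasible sets. The upper bounds use the geometry of $P$ only through (3) and (4).

They also use sub-Gaussianity only through inequality (6) below, which $N(\mu,I)$ satisfies with $R=1/2$ for every $\mu$. On the instances of Theorem 1, the best worst-case error probability therefore lies between $\frac14e^{-2T/H}$ and $Ce^{-(T-K)/(64H)}$. We have not tried to determine the sharp constant in the exponent.

## References

- Y. Abbasi-Yadkori, D. Pál, and C. Szepesvári. Improved algorithms for linear stochastic bandits. *Advances in Neural Information Processing Systems*, 2011.
- J.-Y. Audibert, S. Bubeck, and R. Munos. Best arm identification in multi-armed bandits. *Conference on Learning Theory*, 2010.
- J. Bretagnolle and C. Huber. Estimation des densités: risque minimax. *Zeitschrift für Wahrscheinlichkeitstheorie und verwandte Gebiete*, 47:119–137, 1979.
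- S. Bubeck, T. Wang, and N. Viswanathan. Multiple identifications in multi-armed bandits. *International Conference on Machine Learning*, pages 258–265, 2013.
- B. Chugg, H. Wang, and A. Ramdas. Time-uniform confidence spheres for means of random vectors. *arXiv:2311.08168*, 2023.
- J. Katz-Samuels and C. Scott. Feasible arm identification. *International Conference on Machine Learning*, pages 2535–2543, 2018.
- E. Kaufmann, O. Cappé, and A. Garivier. On the complexity of best-arm identification in multi-armed bandit models. *Journal of Machine Learning Research*, 17, 2016.
- W. M. Koolen, M. F. Pérez-Ortiz, and T. Lardy. A generalisation of Ville's inequality to monotonic lower bounds and thresholds. *arXiv:2502.16019*, 2025.
- W. M. Koolen and T. van Erven. Second-order quantile methods for experts and combinatorial games. *Conference on Learning Theory*, 2015.
- A. Locatelli, M. Gutzeit, and A. Carpentier. An optimal algorithm for the thresholding bandit problem. *International Conference on Machine Learning*, pages 1690–1698, 2016.
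- R. Ouhamma, R. Degenne, P. Gaillard, and V. Perchet. Online sign identification: Minimization of the number of errors in thresholding bandits. *Advances in Neural Information Processing Systems*, 2021.
- H. Robbins. Statistical methods related to the law of the iterated logarithm. *Annals of Mathematical Statistics*, 41:1397–1409, 1970.
- P. Saux. Mathematics of statistical sequential decision-making: concentration, risk-awareness and modelling in stochastic bandits, with applications to bariatric surgery. *arXiv:2405.01994*, 2024.
- C. Tao, S. Blanco, J. Peng, and Y. Zhou. Thresholding bandit with optimal aggregate regret. *arXiv:1905.11046*, 2019.
- J. Ville. *Étude critique de la notion de collectif*. Gauthier-Villars, 1939.
- J. Whitehouse, Z. S. Wu, and A. Ramdas. Time-uniform self-normalized concentration for vector-valued processes. *arXiv:2310.09100*, 2023.

---

# Supplementary Material

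## A. Proof of Theorem 1

**The complexities agree.** Fix $i$ and let $r=d(\mu_i)>\epsilon$. By (4), the open ball $U$ of radius $r$ about $\mu_i$ lies in $P$. Suppose some $x\in P$ had $\|x-\mu_i'\|<r$. Then $2\tau_i-x\in U$, so $\tau_i$ would lie in the open set $(x+U)/2$, which is contained in $P$ by convexity. This contradicts $\tau_i\in\partial P$. Hence

$$r\le\operatorname{dist}(\mu_i',P)\le d(\mu_i')\le\|\mu_i'-\tau_i\|=r.$$

All the instances therefore have the same margins. Moreover, $i\notin\hat S$ is a mistake under $\mathcal B^0$, and $i\in\hat S$ is a mistake under $\mathcal B^i$.

**One arm is hard to test.** Write $\mathbb E_i$ for expectation under $\mathcal B^i$. Since $\sum_i\mathbb E_0N_i\le T=\sum_iT/(H\Delta_i^2)$, some $i\in[K]$ has $\Delta_i^2\,\mathbb E_0N_i\le T/H$. Put $w=\mu_i'-\mu_i$, so that $\|w\|\le2\Delta_i$.

Let $L$ be the likelihood ratio of the whole run under $\mathcal B^i$ relative to $\mathcal B^0$. If $I_t$ is the arm pulled in round $t$ and $Y_t$ is the observation, then

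$$\log L=\sum_t\mathbf 1\{I_t=i\}\Big(w^\top(Y_t-\mu_i)-\tfrac12\|w\|^2\Big).$$

Since $I_t$ is chosen before $Y_t$ is observed, $\mathbb E_0\log L=-\frac12\|w\|^2\,\mathbb E_0N_i\ge-2T/H$. Therefore

$$
\begin{aligned}
\mathbb E_0\mathcal L+\mathbb E_i\mathcal L
&\ge\mathbb E_0\big[\mathbf 1\{i\notin\hat S\}+L\,\mathbf 1\{i\in\hat S\}\big]
\ge\mathbb E_0\frac L{1+L}\\
&\ge\exp\big(\mathbb E_0\log L-\mathbb E_0\log(1+L)\big)
\ge\tfrac12e^{-2T/H}.
\end{aligned}
$$

The second line uses Jensen's inequality twice, together with $\mathbb E_0(1+L)=2$. One of the two expected losses is thus at least $\frac14e^{-2T/H}$. ∎

## B. Proofs of the Lemmas

**Proof of Lemma 1.** Exactly one of $\mu_i$ and $\hat\mu_{i,N_i}$ lies in $P$, and $\epsilon\le d(\mu_i)$. By (4),

$$\Delta_i\le2d(\mu_i)\le2\|\hat\mu_{i,N_i}-\mu_i\|\le2Z/\sqrt{N_i}.$$

For $n\le N_i$, (5) now gives $B_{i,n}\le\sqrt{N_i}\,\Delta_i+Z\le3Z$. ∎

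**Proof of Lemma 2.** We use the inequality of Ville (1939): a nonnegative supermartingale $(M_n)_{n\ge0}$ satisfies $\Pr(\exists n:M_n\ge c)\le\mathbb EM_0/c$ for every $c>0$.

Fix an arm $i$. We first pass to moment generating functions by the usual symmetrization. Let $Y=u^\top X_{i,1}$ for a unit vector $u$, and let $Y'$ be an independent copy. Expanding $\mathbb Ee^{Y^2/R^2}\le2$ in series gives $\mathbb EY^{2k}\le k!R^{2k}$. By Jensen's inequality, the convexity of $\cosh$, and $(2k)!\ge2^k(k!)^2$, every real $s$ satisfies

$$\mathbb Ee^{s(Y-\mathbb EY)}\le\mathbb E\cosh\big(s(Y-Y')\big)\le\mathbb E\cosh(2sY)\le\sum_{k\ge0}\frac{k!\,(2sR)^{2k}}{(2k)!}\le e^{2R^2s^2}.\tag{6}$$

Put $S_n=\frac1{2R}\sum_{m=1}^n(X_{i,m}-\mu_i)$. By (6), $\exp(\lambda^\top S_n-n\|\lambda\|^2/2)$ is a supermartingale for each $\lambda\in\mathbb R^D$. Average it over $\lambda\sim N(0,vI)$ by completing the square, and then integrate against $dv/v$. By Tonelli's theorem the result,

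$$M_n=\int_{1/T}^{e}(1+nv)^{-D/2}\exp\Big(\frac{\|S_n\|^2}{2(n+1/v)}\Big)\frac{dv}v,$$

is a nonnegative supermartingale with $M_0=\log T+1$.

For $n\in[T]$, keep only the range $1/n\le v\le e/n$. It has mass one under $dv/v$, and on it $1+nv\le4$ and $n+1/v\le2n$. Thus

$$M_n\ge2^{-D}\exp\Big(\frac{\|S_n\|^2}{4n}\Big)=2^{-D}\exp\Big(\frac{n\|\hat\mu_{i,n}-\mu_i\|^2}{16R^2}\Big).$$

Apply Ville's inequality with $c=2^{-D}e^{z/(16R^2)}$ and sum over the $K$ arms. ∎

## C. Proof of Theorem 4

Suppose arm $i$ is misclassified, and let $k$ be any arm with $N_k\ge2$. In the round $t>K$ of its last pull, arm $k$ had the smallest index. By (5) and Lemma 1,

$$\sqrt{N_k-1}\,\Delta_k\le B_{k,N_k-1}+Z\le B_{i,T_i(t)}+Z\le4Z.$$

So $N_k-1\le16Z^2\Delta_k^{-2}$, which also holds when $N_k=1$. Summing over $k$ gives $T-K\le16Z^2H$. Apply Lemma 2 with $z=(T-K)/(16H)$. ∎

## D. Proofs of Theorems 2 and 3

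**Proof of Theorem 2.** Suppose arm $i$ is misclassified and $Z<\sqrt a/5$. MD-UCBE assigns an arm $k$ with $n$ observations the score $(B_{k,n}-\sqrt a)/\sqrt n$. By Lemma 1, the score of arm $i$ is negative in every round $t>K$, and hence so is the score of the arm pulled. At the last pull of any arm $k$ with $N_k\ge2$, (5) then gives

$$\sqrt{N_k-1}\,\Delta_k<\sqrt a+Z<\tfrac65\sqrt a.$$

This also holds when $N_k=1$. Squaring, dividing by $\Delta_k^2$ and summing yields $T-K<\frac{36}{25}aH$, contrary to the hypothesis on $a$. So a mistake forces $Z^2\ge a/25$, and Lemma 2 applies. ∎

**Proof of Theorem 3.** The bound is trivial for $T=K$, so assume $T>K$. Then $1\le n_k\le T$ for every phase $k$. Suppose arm $i$ is misclassified. Let $k$ be the last phase in which it is active, so that $N_i=n_k$, and let $m=K+1-k$ be the number of arms active in that phase.

If $i$ is deactivated in phase $k$, then (5) and Lemma 1 show that all $m$ active arms $j$ satisfy

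$$\sqrt{n_k}\,\Delta_j\le B_{j,n_k}+Z\le B_{i,n_k}+Z\le4Z.$$

One of them has $\Delta_j\ge\Delta_{(m)}$, so $mn_k\le16Z^2H_2$. Otherwise $i$ is the final survivor and $m=2$, and Lemma 1 gives $mn_k\le8Z^2\Delta_i^{-2}\le8Z^2H_2$. In both cases,

$$\frac{T-K}{\log(2K)}\le mn_k\le16Z^2H_2.$$

Apply Lemma 2 with $z=(T-K)/(16\log(2K)H_2)$. ∎
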